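# TRANSIENT GROWTH AND ATTAINABLE ACCURACY OF RESTARTED KRYLOV SUBSPACE METHODS FOR MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the restarted Lanczos approximation of $f(B)\boldsymbol b$, with $B$ Hermitian, under sufficiently small rounding errors and without reorthogonalization. For $e^{-i\tau B}\boldsymbol b$ with $\|B\|\le1$ and restart length $m$, the intermediate errors and the amplification of rounding errors are at most $e^{\tau h_m}$ up to polynomial factors, where $h_m=\sinh(m^{-1}\log(1+\sqrt2))$. As $\tau\to\infty$ this exponent is attained for odd $m$, and within a factor $\cos(\pi/2m)$ for even $m$. In exact arithmetic, exponential growth occurs in every nonterminating run, and for odd $m$ we find the exponential order of the worst-case error at every stage of the iteration. There is no such growth for Stieltjes functions or the decaying exponential. For dissipative non-Hermitian matrices of norm at most one and a backward stable Arnoldi process, the exponent is still $O(\tau/m)$.

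**Key words.** matrix function, restarted Krylov subspace method, Lanczos process, rounding error analysis, transient growth, matrix exponential

**AMS subject classifications.** 65F60, 65G50, 41A10

## 1. Introduction

The restarted Arnoldi method of Eiermann and Ernst [7] approximates

$$f(A)\boldsymbol b,\qquad A\in\mathbb C^{n\times n},\quad \boldsymbol b\in\mathbb C^n,\tag{1.1}$$

using Krylov spaces of a fixed dimension $m$. They proved that, in exact arithmetic, it converges superlinearly for the exponential at every restart length. Their experiments show what this theorem leaves out. For a skew-symmetric matrix of norm 200 and $m=5$, the error rises to $10^{13}$ before it falls, and the result has less than one correct digit. For the heat equation, similarly short restarts merely delay convergence. To rely on the method one needs to know how much accuracy and how much work the saving in storage can cost.

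Later work has provided implementations with fixed cost per cycle [1, 9] and an asymptotic analysis for $m=1$ [2]. Frommer, Güttel, and Schweitzer [8] proved convergence for Stieltjes functions of Hermitian positive definite matrices. Laplace transforms and sketched variants are treated in [10, 11]. These convergence results assume exact arithmetic. Rounding errors are well understood for the *unrestarted* Lanczos approximation [6, 14], on the basis of Paige's work [15, 16]. That theory uses the symmetry of the projected matrix, which restarting destroys. We know of no earlier rounding error analysis of the restarted method and of no sharp estimate of its transient growth.

We give both for Hermitian and skew-Hermitian matrices. Set

$$g_m:=\frac{\log(1+\sqrt2)}m,\qquad h_m:=\sinh g_m,\tag{1.2}$$

so that $e^{\tau h_m}$ is roughly $(1+\sqrt2)^{\tau/m}$. For $e^{-i\tau B}\boldsymbol b$ with $B$ Hermitian and $\|B\|\le1$, our main results are as follows.

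- If the local rounding errors have size $\varepsilon$ and $\varepsilon m^7(\tau+m)$ is small, then up to polynomial factors the largest error is at most $e^{\tau h_m}$ and the final error is at most $\varepsilon e^{\tau h_m}$. Global orthogonality of the Lanczos vectors is not required (Theorem 4.1).
- As $\tau\to\infty$, both exponents are optimal for odd $m$, and optimal within a factor $\cos(\pi/2m)$ for even $m$. For the final error, optimality refers to the standard rounding error model. For odd $m$ and exact arithmetic, the worst-case error peaks after about $\tau/\sqrt2$ matrix-vector products and begins to be small after $c_m\tau$ products, where $c_m-1\sim\frac12(3\log2/m)^{2/3}$ (Theorem 4.5).
- Every nonterminating exact run has exponential transient growth. If $m$ is large and the eigenvalues that remain active are sufficiently dense in $[-1,1]$, its exponent is at least about $h_m/2$ (Theorem 4.4).

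The proofs rest on the observation that the residual factor of one cycle is, up to a telescoping quotient, the square root of the *relative* error of a Gauss rule. This relative error has a sharp bound that does not depend on the measure, and both facts survive rounding.

Section 2 describes the method and the rounding error model. Section 3 bounds the effect of any number of restarts and derives error bounds for analytic and Stieltjes functions. Section 4 treats the exponential, including the parabolic case and non-Hermitian dissipative matrices. In section 5 we compare the theory with the experiments of [7].

## 2. The restarted Lanczos approximation and its error

This section fixes the notation and the assumptions on the computed quantities. Norms are Euclidean, and $C$ and $c$ denote positive absolute constants whose values may change.

### 2.1. The algorithm

Let $B$ be Hermitian. After an affine change of variable, its spectrum lies in $[-1,1]$. A skew-Hermitian matrix is written as $-i\tau B$. Starting from $\boldsymbol b_0=\boldsymbol b$, cycle $j$ performs $m$ Lanczos steps and produces

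$$BV_j=V_jH^{(j)}+\eta_j\boldsymbol b_j\boldsymbol e_m^\top+F_j,\qquad V_j\boldsymbol e_1=\boldsymbol b_{j-1}.\tag{2.1}$$

Here $H^{(j)}$ is real symmetric tridiagonal of order $m$ with positive subdiagonal, $\eta_j>0$, and $F_j$ collects rounding errors. If the process breaks down, our upper bounds apply to the completed cycles.

Let $H_{km}$ be the block lower bidiagonal matrix with diagonal blocks $H^{(1)},\dots,H^{(k)}$ and subdiagonal blocks $\eta_j\boldsymbol e_1\boldsymbol e_m^\top$. The restarted approximation [7, Algorithm 2] is

$$\boldsymbol f_k:=[V_1,\dots,V_k]\,f(H_{km})\boldsymbol e_1=\boldsymbol f_{k-1}+V_k\boldsymbol u_k,\tag{2.2}$$

where $\boldsymbol f_0=\boldsymbol 0$ and $\boldsymbol u_k$ is the last block of $f(H_{km})\boldsymbol e_1$. Errors made in evaluating (2.2) itself are considered in Proposition 4.2.

### 2.2. Rounding errors

**DEFINITION 2.1.** *Let $0\le\varepsilon\le1/10$. A sequence of decompositions* (2.1) *is an $\varepsilon$-run if the spectra of $B$ and of all $H^{(j)}$ lie in $[-1,1]$ and, in every cycle,*

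$$\|F_j\boldsymbol e_i\|\le\varepsilon,\qquad \beta_i\,|\mathrm{Re}\,\boldsymbol v_i^H\boldsymbol v_{i+1}|\le\varepsilon\quad(i\le m),\qquad \big|\|\boldsymbol v_i\|^2-1\big|\le\varepsilon\quad(i\le m+1).\tag{2.3}$$

*Here $[\boldsymbol v_1,\dots,\boldsymbol v_{m+1}]=[V_j,\boldsymbol b_j]$, the numbers $\beta_1,\dots,\beta_{m-1}$ form the subdiagonal of $H^{(j)}$, and $\beta_m=\eta_j$.*

A run in exact arithmetic is a $0$-run. For the floating-point Lanczos recurrence with unit roundoff $u$, Paige [15] proved (2.3) with $\varepsilon=O((n+p\|\,|B|\,\|)u)$, where $p$ is the largest number of nonzeros in a row. He also showed that, when $m\varepsilon$ is small, the computed Ritz values lie within $O(m^{5/2}\varepsilon)$ of the spectral interval [16]. Neither estimate involves earlier cycles. The computed quantities therefore form an $\varepsilon$-run if the interval mapped to $[-1,1]$ is widened by this amount. Complex Hermitian matrices are covered by regarding them as real symmetric matrices of order $2n$.

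The last column of (2.1) shows that $\eta_j\le3$ in an $\varepsilon$-run.

### 2.3. An error representation

For $z\notin[-1,1]$ define

$$R=(zI-B)^{-1},\qquad \boldsymbol y_j=(zI-H^{(j)})^{-1}\boldsymbol e_1,\qquad \rho_j=\eta_j\boldsymbol e_m^\top\boldsymbol y_j=\frac{\gamma_j}{w_j(z)},\qquad P_k=\rho_1\cdots\rho_k.$$

Here $w_j$ is the characteristic polynomial of $H^{(j)}$, $\gamma_j=\beta_1\cdots\beta_m$, and $P_0=1$. Multiplying (2.1) by $\boldsymbol y_j$ gives

$$R\boldsymbol b_{j-1}=V_j\boldsymbol y_j+\rho_jR\boldsymbol b_j+RF_j\boldsymbol y_j.\tag{2.4}$$

The $j$th block of $(zI-H_{km})^{-1}\boldsymbol e_1$ is $P_{j-1}\boldsymbol y_j$. We multiply (2.4) by $P_{j-1}$, sum over $j$, and apply Cauchy's formula on a contour around $[-1,1]$. The result is

$$f(B)\boldsymbol b-\boldsymbol f_k=\underbrace{\frac1{2\pi i}\oint f\,P_kR\boldsymbol b_k\,dz}_{\boldsymbol t_k}+\underbrace{\frac1{2\pi i}\oint f\sum_{j=1}^kP_{j-1}RF_j\boldsymbol y_j\,dz}_{\boldsymbol r_k}.\tag{2.5}$$

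For $F_j=O$ this is the representation in [7, 9]. We call $\boldsymbol t_k$ the truncation error and $\boldsymbol r_k$ the propagated rounding error.

We use the coordinates

$$z=\cosh(g+i\varphi),\qquad \sqrt{z^2-1}=\sinh(g+i\varphi),\qquad \zeta=e^{-g-i\varphi},\qquad \chi=\chi(g)=\coth(g/2).$$

Thus $g=g(z)>0$ is the Green's function of $[-1,1]$, and its level curve $\Gamma_g$ is the ellipse with semiaxes $\cosh g$ and $\sinh g$. Note that $1\le\chi\le1+2/g$. In terms of the Chebyshev polynomials $T_\ell$,

$$\frac{\sqrt{z^2-1}}{z-x}=1+2\sum_{\ell\ge1}\zeta^\ell T_\ell(x),\qquad x\in[-1,1].\tag{2.6}$$

Together with $|\sqrt{z^2-1}|\ge\sinh g\ge2/\chi$, this yields

$$\frac{|\sqrt{z^2-1}|}{\operatorname{dist}(z,[-1,1])}\le\chi,\qquad \frac1{\operatorname{dist}(z,[-1,1])}\le\frac{\chi^2}2.\tag{2.7}$$

## 3. The effect of restarting

Both terms in (2.5) are controlled by the products $P_k$. Any factor lost in estimating a single $\rho_j$ would be raised to the power $k$, so we look for an estimate in which such factors cancel between cycles.

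### 3.1. The relative error of positive quadrature rules

For a finite positive measure $\mu$ on $[-1,1]$, let

$$\Phi_\mu(z):=\sqrt{z^2-1}\int\frac{d\mu(x)}{z-x}.$$

Through $x=\cos\theta$ we regard $\mu$ as an even measure of the same mass $|\mu|$ on the circle. By (2.6),

$$\Phi_\mu=\int K\,d\mu,\qquad K(\theta)=\frac{1+\zeta e^{i\theta}}{1-\zeta e^{i\theta}},\qquad \mathrm{Re}\,K(\theta)=\frac{\sinh g}{\cosh g-\cos(\theta-\varphi)}.\tag{3.1}$$

Consequently

$$|\mu|/\chi\le\mathrm{Re}\,\Phi_\mu\le|\Phi_\mu|\le|\mu|\,\chi.\tag{3.2}$$

The next proof uses a one-sided trigonometric approximation, in the spirit of the extremal functions surveyed in [18].

**LEMMA 3.1.** *Let $\mu$ and $\nu$ be finite positive measures on $[-1,1]$, and put*

$$\Delta:=\Big|\int d(\mu-\nu)\Big|+2\sum_{\ell=1}^{2m-1}\Big|\int T_\ell\,d(\mu-\nu)\Big|.$$

*Then, with $S=\sinh(mg)$,*

$$|\Phi_\mu-\Phi_\nu|\le S^{-2}\,\mathrm{Re}\,\Phi_\mu+(1+S^{-2})\Delta.$$

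*The same bound with $S=\cosh(mg)$ holds for $\mathrm{Re}(\Phi_\mu-\Phi_\nu)$.*

*Proof.* For $|\omega|=1$ define

$$\psi(\theta):=(2-\omega e^{2im\theta}-\bar\omega e^{-2im\theta})\,\mathrm{Re}\,K(\theta),\qquad \alpha:=2-\omega\zeta^{-2m}-\bar\omega\zeta^{2m}.$$

Then $0\le\psi\le4\,\mathrm{Re}\,K$. For $\ell\ge0$ the $\ell$th Fourier coefficient of $\mathrm{Re}\,K$ is $\zeta^\ell$. Hence for $\ell\ge2m$ that of $\psi$ is $\alpha\zeta^\ell$, which is also that of $\mathrm{Re}(\alpha K)$. The real function $\mathrm{Re}(\alpha K)-\psi$ is therefore a trigonometric polynomial of degree less than $2m$, and its Fourier coefficients have modulus at most $|\alpha|+4$. Integration against $\mu-\nu$ gives

$$\mathrm{Re}\big(\alpha(\Phi_\mu-\Phi_\nu)\big)\le\int\psi\,d(\mu-\nu)+(|\alpha|+4)\Delta\le4\,\mathrm{Re}\,\Phi_\mu+(|\alpha|+4)\Delta.$$

As $\omega$ varies, $\alpha$ runs through the values $-4\sinh^2(mg+i\beta)$, $\beta\in\mathbb R$. These have every argument and modulus at least $4\sinh^2(mg)$. Choosing $\alpha$ so that $\alpha(\Phi_\mu-\Phi_\nu)\ge0$ proves the first assertion. The choice $\beta=\pi/2$ gives $\alpha=4\cosh^2(mg)$ and proves the second. □

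### 3.2. Local orthogonality suffices

Let $\mu_j$ be the spectral measure of $B$ with respect to $\boldsymbol b_j$, and let $\nu_j$ be that of $H^{(j)}$ with respect to $\boldsymbol e_1$. In exact arithmetic $\nu_j$ is the Gauss rule for $\mu_{j-1}$, and the classical formula for its error reads

$$\Phi_{\mu_{j-1}}-\Phi_{\nu_j}=\rho_j^2\,\Phi_{\mu_j}.$$

We need this identity for complex $z$ and for the *computed* restart vector. A related fact for the conjugate gradient error is due to Strakoš and Tichý [17], and the stability of Chebyshev moments is due to Knizhnerman [13]. The commutator relation used below is Paige's [15].

**LEMMA 3.2.** *In every cycle of an $\varepsilon$-run and for every $z\notin[-1,1]$,*

$$|\Phi_{\mu_{j-1}}-\Phi_{\nu_j}-\rho_j^2\,\Phi_{\mu_j}|\le5m\varepsilon\chi^5.\tag{3.3}$$

*Moreover, $\Delta\le Cm^7\varepsilon$ for the pair $\mu_{j-1},\nu_j$.*

*Proof.* Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ preserves (2.1), (2.3), and the spectral measures, so we may assume that $B$ and the basis vectors are real. We drop the index $j$.

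Write $V^\top V=D+U+U^\top$ with $D$ diagonal and $U$ strictly upper triangular, and set

$$E:=HU-UH-\eta V^\top\boldsymbol v_{m+1}\boldsymbol e_m^\top.$$

This matrix is upper triangular. Its diagonal entries are $\beta_{i-1}\boldsymbol v_{i-1}^\top\boldsymbol v_i-\beta_i\boldsymbol v_i^\top\boldsymbol v_{i+1}$, with $\beta_0=0$. The symmetry of $V^\top BV$ determines the other entries through

$$E-E^\top=V^\top F-F^\top V-(HD-DH).$$

By (2.3), the diagonal contributes at most $2\varepsilon$ to $\|E\|$. If $m\ge2$, the commutator with $D$ contributes at most $2\varepsilon$ and the terms in $F$ at most $1.5m\varepsilon$. Thus $\|E\|\le4m\varepsilon$.

Since $(zI-H)\boldsymbol y=\boldsymbol e_1$ and $U\boldsymbol e_1=\boldsymbol 0$, we have $\boldsymbol y^\top(HU-UH)\boldsymbol y=-\boldsymbol e_1^\top U\boldsymbol y$. Therefore

$$\rho\,\boldsymbol v_{m+1}^\top V\boldsymbol y=-\boldsymbol e_1^\top U\boldsymbol y-\boldsymbol y^\top E\boldsymbol y,\qquad \boldsymbol v_1^\top V\boldsymbol y=\|\boldsymbol v_1\|^2\boldsymbol e_1^\top\boldsymbol y+\boldsymbol e_1^\top U\boldsymbol y.$$

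Now multiply (2.4) by $(\boldsymbol v_1+\rho\boldsymbol v_{m+1})^\top$ and use $R^\top=R$. The terms containing $U$, which need not be small, cancel:

$$\boldsymbol v_1^\top R\boldsymbol v_1-\boldsymbol e_1^\top\boldsymbol y-\rho^2\boldsymbol v_{m+1}^\top R\boldsymbol v_{m+1}=(\|\boldsymbol v_1\|^2-1)\boldsymbol e_1^\top\boldsymbol y-\boldsymbol y^\top E\boldsymbol y+(\boldsymbol v_1+\rho\boldsymbol v_{m+1})^\top RF\boldsymbol y.$$

With $d=\operatorname{dist}(z,[-1,1])$, the right-hand side has modulus at most

$$\frac\varepsilon d+\frac{4m\varepsilon}{d^2}+1.05\Big(1+\frac3d\Big)\frac{\sqrt m\,\varepsilon}{d^2}.$$

Multiplying by $|\sqrt{z^2-1}|$ and applying (2.7) gives (3.3).

The function estimated in (3.3) is analytic in $|\zeta|<1$, and $\rho^2=O(\zeta^{2m})$. By (2.6), $\Delta$ is the sum of the moduli of its first $2m$ Taylor coefficients. Cauchy's estimate on $|\zeta|=e^{-1/m}$, where $\chi\le3m$, gives $\Delta\le Cm^7\varepsilon$. □

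### 3.3. Error bounds for any number of restarts

With a sufficiently large absolute constant $C_0$, put $\varepsilon_g:=C_0\varepsilon(m+\chi(g))^8$ and

$$q(g)^2:=\frac{1+\varepsilon_g}{\sinh^2(mg)}+\varepsilon_g,\qquad \tilde q(g)^2:=\frac{1+\varepsilon_g}{\cosh^2(mg)}+\varepsilon_g.\tag{3.4}$$

The positive functions $\chi$, $q$, and $\tilde q$ decrease with $g$.

**THEOREM 3.3.** *For every $\varepsilon$-run, every $z\notin[-1,1]$, and $1\le j\le k$,*

$$|\rho_j(z)\cdots\rho_k(z)|\le2\chi(g)\,q(g)^{k-j+1},\qquad g=g(z).\tag{3.5}$$

*For real $z$, $q$ may be replaced by $\tilde q$.*

*Proof.* Lemmata 3.1 and 3.2 give, with $S=\sinh(mg)$,

$$|\rho_j|^2|\Phi_{\mu_j}|\le S^{-2}|\Phi_{\mu_{j-1}}|+(1+S^{-2})Cm^7\varepsilon+5m\varepsilon\chi^5\le q^2|\Phi_{\mu_{j-1}}|.$$

The last step uses $|\Phi_{\mu_{j-1}}|\ge0.9/\chi$. Multiplying these inequalities over the cycles leaves only the quotient $|\Phi_{\mu_{j-1}}/\Phi_{\mu_k}|$, which is at most $\frac{11}9\chi^2$ by (3.2). For real $z$ all terms in (3.3) are real and $\rho_j^2\Phi_{\mu_j}\ge0$, so the second part of Lemma 3.1 applies. □

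**COROLLARY 3.4.** *Consider an $\varepsilon$-run and let $g>0$.*

(a) *If $f$ is analytic on and inside $\Gamma_g$ and $|f|\le M$ there, then*

$$\|\boldsymbol t_k\|\le3\chi^2Mq^k,\qquad \|\boldsymbol r_k\|\le\sqrt m\,\varepsilon\chi^4M\sum_{j=0}^{k-1}q^j.$$

(b) *If $f(\lambda)=\int_{[\cosh g,\infty)}(x-\lambda)^{-1}d\sigma(x)$ with $\sigma\ge0$ and $f(1)<\infty$, then*

$$\|f(B)\boldsymbol b-\boldsymbol f_k\|\le3\chi f(1)\Big(\tilde q^{\,k}+\sqrt m\,\varepsilon\chi^2\sum_{j=0}^{k-1}\tilde q^{\,j}\Big).$$

*Proof.* For (a), insert (3.5) in (2.5). By (2.7) we have $\oint_{\Gamma_g}\|R\|\,|dz|\le2\pi\chi$ and $\|\boldsymbol y_j\|\le\chi^2/2$, and (2.3) gives $\|F_j\|\le\sqrt m\,\varepsilon$. For (b), integrate the summed identity (2.4) against $\sigma$ and use the real case of Theorem 3.3. □

Part (b) covers Stieltjes functions of a positive definite matrix whose spectrum and Ritz values lie in $[a,\kappa a]$, in which case $\chi=\sqrt\kappa$. For $\varepsilon=0$ it gives the factor $1/\cosh(mg)$ of [8]. It shows that this rate persists under small rounding errors, down to a level of $\varepsilon$ times a polynomial in $m$ and $\kappa$.

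## 4. The exponential function

In sections 4.1–4.3 we take $f(\lambda)=e^{-i\tau\lambda}$ with $\tau\ge0$ and write $\boldsymbol d_k(\tau):=e^{-i\tau B}\boldsymbol b-\boldsymbol f_k$. The constants (1.2) enter because $\sinh(mg_m)=1$. In exact arithmetic, $\Gamma_{g_m}$ is thus the smallest ellipse on which the bound (3.5) does not grow with $k$, and $h_m$ is its height.

### 4.1. Upper bounds

**THEOREM 4.1.** *Suppose $\varepsilon m^7(\tau+m)\le c$. For every $\varepsilon$-run, every $k\ge1$, and every $g>0$,*

$$\|\boldsymbol d_k(\tau)\|\le3\chi(g)^2e^{\tau\sinh g}q(g)^k+C\varepsilon m^{7/2}(\tau+m)\,e^{\tau h_m}.\tag{4.1}$$

*Moreover,*

$$\sup_k\|\boldsymbol d_k(\tau)\|\le Cm^2e^{\tau h_m},\qquad \limsup_{k\to\infty}\|\boldsymbol d_k(\tau)\|\le C\varepsilon m^{7/2}(\tau+m)\,e^{\tau h_m}.\tag{4.2}$$

*Proof.* On $\Gamma_g$ we have $|f|\le e^{\tau\sinh g}$, so Corollary 3.4(a) bounds $\boldsymbol t_k$ by the first term of (4.1).

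For $\boldsymbol r_k$ we use $g_*:=g_m+1/(\tau+m)$. Put $x:=m/(\tau+m)\le1$. Then $\sinh(mg_*)\ge e^x$ and $\chi(g_*)\le4m$. If $c$ is small enough, $\varepsilon_{g_*}\le x/16$, and hence

$$q(g_*)^2\le e^{-2x}+x/8\le e^{-x},\qquad \sum_{j\ge0}q(g_*)^j\le 3/x.$$

Since $\tau\sinh g_*\le\tau h_m+C$, Corollary 3.4(a) gives the second term. Taking $g=g_*$ in (4.1) proves (4.2). □

The matrix $H_{km}$ is far from normal, so errors in evaluating (2.2) might be expected to contribute a second exponential factor. The next result excludes this when the small exponential is computed in a backward stable way.

**PROPOSITION 4.2.** *Consider an $\varepsilon$-run with $\varepsilon m^7(\tau+m)^2\le c$, and let $k\varepsilon\le1$. Suppose that $\hat{\boldsymbol u}_j$ is the last block of $e^{-i\tau(H_{jm}+E_j)}\boldsymbol e_1$ for arbitrary matrices with $\|E_j\|\le\varepsilon$. Suppose also that $\hat{\boldsymbol f}_0=\boldsymbol 0$ and*

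$$\|\hat{\boldsymbol f}_j-\hat{\boldsymbol f}_{j-1}-V_j\hat{\boldsymbol u}_j\|\le\varepsilon(\|\hat{\boldsymbol f}_{j-1}\|+\|\hat{\boldsymbol u}_j\|).$$

*Then $\|\hat{\boldsymbol f}_k-\boldsymbol f_k\|\le C\varepsilon k^2m^9(\tau+m)^3e^{\tau h_m}$.*

*Proof.* For $j>\ell$, block $(j,\ell)$ of $(zI-H_{km})^{-1}$ is

$$\rho_{\ell+1}\cdots\rho_{j-1}\,\eta_\ell\,\boldsymbol y_j\boldsymbol e_m^\top(zI-H^{(\ell)})^{-1}.$$

Summing over the block diagonals with (3.5) bounds this resolvent on $\Gamma_{g_*}$ by $Cm^4(\tau+m)$, whatever the value of $k$. Cauchy's formula then gives $\|e^{-itH_{jm}}\|\le Le^{th_m}$ for $0\le t\le\tau$, with $L=Cm^4(\tau+m)$.

By assumption $L\varepsilon\tau\le1$. Variation of constants and Gronwall's inequality yield

$$\|\hat{\boldsymbol u}_j\|\le CLe^{\tau h_m},\qquad\|\hat{\boldsymbol u}_j-\boldsymbol u_j\|\le CL^2\varepsilon\tau e^{\tau h_m}.$$

Because $\|V_j\|\le2\sqrt m$, it follows that $\|\hat{\boldsymbol f}_j\|\le Ck\sqrt m\,Le^{\tau h_m}$ for $j\le k$. Adding the errors of the $k$ updates completes the proof. □

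### 4.2. Growth in every nonterminating run

We now fix $B$, a unit vector $\boldsymbol b$, and $m$, and consider an exact run that never terminates. Then $\boldsymbol b_j=w_j(B)\boldsymbol b_{j-1}/\gamma_j$. We use the following known result, which goes back to Zhuk [19]; see Colbrook, Stepaniants, and Townsend [4, Lemma 2.1] for this form.

*The numbers $\gamma_j$ increase to a limit $\gamma>0$, and the polynomials $w_{2j}$ and $w_{2j+1}$ converge coefficientwise to monic polynomials $w_{\rm e}$ and $w_{\rm o}$.*

The result is stated there for positive definite matrices, and the iteration is invariant under shifts. Define

$$Q:=\frac{w_{\rm e}w_{\rm o}}{\gamma^2},\qquad \Lambda(y):=\tfrac12\log\min_{x\in\mathbb R}|Q(x+iy)|\quad(y>0),\qquad h:=\max\{\mathrm{Im}\,z:|Q(z)|\le1\}.$$

All $2m$ zeros of $Q$ lie in $[-1,1]$. The minimum is therefore attained with $x\in[-1,1]$, and for such $x$ we have $\partial_y\frac12\log|Q|\ge my/(4+y^2)$. It follows that $\Lambda$ increases continuously from $-\infty$ to $\infty$ and that $h>0$ is its unique zero. The derivative $\Lambda'$ exists almost everywhere and is positive wherever it exists.

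**LEMMA 4.3.** *For fixed $y>0$, uniformly in $t\ge0$,*

$$\|\boldsymbol d_k(t)\|\le\exp\big(yt-k\Lambda(y)+o(k)\big).\tag{4.3}$$

*If $\Lambda'(y)$ exists and $a'>\Lambda'(y)$, then*

$$\liminf_{k\to\infty}\frac1k\log\max_{0\le t\le ka'}\|\boldsymbol d_k(t)\|\ge y\Lambda'(y)-\Lambda(y).\tag{4.4}$$

*Proof.* Since the zeros converge, $\rho_j\rho_{j+1}Q\to1$ uniformly on the lines $\mathrm{Im}\,z=\pm y$. Hence $|P_k|=|Q|^{-k/2}e^{o(k)}$ uniformly there. Take these two lines as the contour in (2.5). The factor $|\rho_1|\,\|R\|$ is integrable on them and $|\rho_2\cdots\rho_k|\le e^{-k\Lambda(y)+o(k)}$, which proves (4.3).

For $\mathrm{Im}\,z>0$, the summed identity (2.4) gives

$$\int_0^\infty e^{izt}\boldsymbol d_k(t)\,dt=iP_k(z)R(z)\boldsymbol b_k.$$

Choose $z=x+iy$ to minimize $|Q|$. As $\|R\boldsymbol b_k\|\ge1/(2+y)$, we obtain

$$\int_0^\infty e^{-yt}\|\boldsymbol d_k(t)\|\,dt\ge e^{-k\Lambda(y)-o(k)}.\tag{4.5}$$

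Let $a=\Lambda'(y)$ and $0<\xi<\min(a,a'-a)$. For a small $\sigma>0$ we have

$$\Lambda(y\pm\sigma)\ge\Lambda(y)\pm\sigma a-\sigma\xi/2.$$

Apply (4.3) at $y+\sigma$ for $t\le k(a-\xi)$ and at $y-\sigma$ for $t\ge k(a+\xi)$. These two ranges contribute at most $e^{-k\Lambda(y)-k\sigma\xi/2+o(k)}$ to (4.5), which is negligible. Hence some $t$ with $|t-ka|\le k\xi$ satisfies $\|\boldsymbol d_k(t)\|\ge e^{yt-k\Lambda(y)-o(k)}$. Letting $\xi\to0$ gives (4.4). □

We call an eigenvalue of $B$ *persistent* if $\boldsymbol b$ has a nonzero component in its eigenspace and it is not a zero of any $w_j$.

**THEOREM 4.4.** *For every nonterminating exact run,*

$$\lim_{\tau\to\infty}\frac1\tau\log\ \sup_k\max_{0\le t\le\tau}\|\boldsymbol d_k(t)\|=h,\qquad 0<h\le h_m.\tag{4.6}$$

*Suppose in addition that $m\ge5$ and that every $\theta\in[0,\pi]$ lies within $\delta\le1/(2m)$ of $\arccos\lambda$ for some persistent eigenvalue $\lambda$. Then*

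$$h\ge\frac{\operatorname{arsinh}(\cos2m\delta)}{2m}\,\cos\frac7m.\tag{4.7}$$

*The right-hand side is asymptotic to $h_m/2$ as $m\to\infty$ and $m\delta\to0$.*

*Proof.* For $y>h$, (4.3) shows that the upper limit in (4.6) is at most $y$. For almost every $y\in(0,h)$, apply (4.4) with $k=\lfloor\tau/a'\rfloor$ and let $a'\downarrow\Lambda'(y)$. Since $\Lambda(y)<0$, the lower limit is at least $y$. Next, taking $k$th roots in Theorem 3.3 gives

$$|Q(z)|\ge\sinh^2(mg(z)),\tag{4.8}$$

and therefore $h\le h_m$.

We turn to (4.7). Over two cycles, the component of $\boldsymbol b_j$ at a persistent eigenvalue $\lambda$ is multiplied by a factor tending to $Q(\lambda)$. This component is nonzero and bounded, so $|Q(\lambda)|\le1$.

By M. Riesz's lemma [3, section 5.1], a real trigonometric polynomial of degree $2m$ retains at least the fraction $\cos2m\delta$ of its maximum modulus within distance $\delta$ of a point where the maximum is attained. Thus $|Q|\le M:=1/\cos2m\delta$ on $[-1,1]$. Extend $g$ by zero on $[-1,1]$. The maximum principle for subharmonic functions gives

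$$g(Q(z)/M)\le2m\,g(z).\tag{4.9}$$

Let $a:=\operatorname{arsinh}(1/M)$, which exceeds $0.51$, and let $g_0:=a/(2m)$. By (4.9), on $\Gamma_{g_0}$ we have $|Q|\le M\cosh a=\sqrt{M^2+1}$, and $|Q|\le M\sinh a=1$ wherever $Q$ is purely imaginary. It remains to find such a point near the top of this ellipse.

By the Cauchy–Riemann equations,

$$\ell(\varphi,g):=\partial_\varphi\arg Q=\partial_g\log|Q|=\mathrm{Re}\,\Phi_\mu,$$

where $\mu$ counts the zeros of $Q$. The kernel in (3.1) satisfies

$$\frac{\mathrm{Re}\,K}g=\frac{\tanh(g/2)}g\cdot\frac{\cosh g+1}{\cosh g-\cos(\theta-\varphi)},$$

so $\ell(\varphi,g)/g$ is nonincreasing in $g$. Using (4.8) at $g=2/m$ and $M\le1/\cos1$, we find

$$1.8<\log\frac{\sinh^22}{\sqrt{M^2+1}}\le\int_{g_0}^{2/m}\ell(\varphi,g)\,dg\le\frac{4\,\ell(\varphi,g_0)}{ma}.$$

Hence $\ell(\varphi,g_0)>0.229\,m$ for all $\varphi$, and $\arg Q$ increases by more than $\pi$ on the arc $|\varphi-\pi/2|\le7/m$. At some point of this arc $Q$ is purely imaginary. There $|Q|\le1$ and $\mathrm{Im}\,z\ge g_0\cos(7/m)$. □

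### 4.3. Sharpness

Let $\mathcal E_m(\tau,k)$ be the supremum of $\|\boldsymbol d_k(\tau)\|$ over all exact runs, in any dimension, with $\|B\|\le1$ and $\|\boldsymbol b\|=1$. Rescaling $B$ shows that it is nondecreasing in $\tau$. For $s>0$ define

$$\Psi_m(s):=\min_{g>0}\Big(\sinh g-\frac sm\log\sinh(mg)\Big).\tag{4.10}$$

**THEOREM 4.5.** *Fix $m\ge1$.*

(a) *If $m$ is odd, then $\tau^{-1}\log\sup_k\mathcal E_m(\tau,k)\to h_m$ as $\tau\to\infty$. If $m$ is even, all limit points lie in $[h_m\cos(\pi/2m),\,h_m]$.*

(b) *If $m$ is odd, $\tau\to\infty$, and $km/\tau\to s\in(0,\infty)$, then $\tau^{-1}\log\mathcal E_m(\tau,k)\to\Psi_m(s)$.*

(c) *Given a nonterminating exact run, an index $k_0\ge1$, and $\varepsilon\le1/10$, there is an $\varepsilon$-run with the same $B$ and $\boldsymbol b$ whose error norms converge to $\frac\varepsilon3\|\boldsymbol d_{k_0}(\tau)\|$. Hence the exponent $h_m$ in the second bound of* (4.2) *is optimal in the same sense as in* (a).

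*Proof.* The upper bounds in (a) and (b) follow from Theorem 4.1 with $\varepsilon=0$.

For the lower bounds, let $B=\operatorname{diag}(\cos(\ell\pi/m))_{\ell=0}^m$. Give $\boldsymbol b$ the squared entries $1/m$, halved at both ends. The polynomials $T_0,\dots,T_m$ are orthogonal for this measure, and $T_m=\pm1$ on its support. Thus $\boldsymbol b_1=T_m(B)\boldsymbol b$ has the same spectral measure as $\boldsymbol b$, so all cycles have the same Ritz values and $Q=T_m^2$. We have

$$|T_m(z)|^2=\sinh^2(mg)+\cos^2(m\varphi).$$

This equals one at $g=g_m$ if $\varphi=\pi/2$ for odd $m$, or $\varphi=\pi/2-\pi/(2m)$ for even $m$. Theorem 4.4 and the monotonicity of $\mathcal E_m$ now give (a).

On the line $\mathrm{Im}\,z=y$, the Green's function is smallest at $z=iy$. For odd $m$ it follows that

$$\Lambda(y)=\log\sinh(m\operatorname{arsinh}y).$$

Its derivative decreases strictly from $\infty$ to $0$. Let $\Lambda'(y_*)=m/s$, so that $\Psi_m(s)=y_*-(s/m)\Lambda(y_*)$. For $y>y_*$ we have $\Lambda'(y)<\lim\tau/k$, and (4.4) yields

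$$\liminf\tau^{-1}\log\mathcal E_m(\tau,k)\ge\frac sm\big(y\Lambda'(y)-\Lambda(y)\big).$$

Letting $y\downarrow y_*$ proves (b).

For (c), multiply $\boldsymbol b_{k_0}$ and all later basis vectors by $1+\varepsilon/3$, and keep all coefficients. The only defect in (2.1) is $F_{k_0}=-\frac\varepsilon3\eta_{k_0}\boldsymbol b_{k_0}\boldsymbol e_m^\top$, so (2.3) holds. The new approximations are $\boldsymbol f_{k_0}+(1+\varepsilon/3)(\boldsymbol f_k-\boldsymbol f_{k_0})$ for $k\ge k_0$, and they converge to $e^{-i\tau B}\boldsymbol b+\frac\varepsilon3\boldsymbol d_{k_0}(\tau)$. □

*Remark* 4.6. Part (c) shows that one inexact normalization can leave a final error proportional to the largest intermediate error, which is the proportionality reported in [7]. This happens even if (2.2) is evaluated exactly, so a better method for the small matrix function cannot remove it.

*Remark* 4.7. Taking $g=g_m$ in (4.10) gives $\Psi_m(s)\le h_m$. Equality holds precisely when $g_m$ is the minimizer, that is, at

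$$s=\frac{\cosh g_m}{\sqrt2}.\tag{4.11}$$

The function $\Psi_m$ changes from positive to negative at

$$c_m=\min_{g>g_m}\frac{m\sinh g}{\log\sinh(mg)}.$$

We have $c_1=e$, as for the Taylor series. For large $m$, expansion about the minimizer $g\sim(3\log2/m)^{1/3}$ gives $c_m-1\sim\frac12(3\log2/m)^{2/3}$. The unrestarted method starts to converge after about $\tau$ steps (cf. [12]), so for odd $m$ the number $c_m$ is the asymptotic worst-case delay factor due to restarting.

### 4.4. Parabolic problems

For the exponential of a negative semidefinite matrix, only polynomial factors appear.

**THEOREM 4.8.** *Let $f(\lambda)=e^{\tau(\lambda-1)}$ with $\tau>0$, put $L=m+\sqrt\tau$, and suppose $\varepsilon L^{10}\le c$. Every $\varepsilon$-run satisfies*

$$\|f(B)\boldsymbol b-\boldsymbol f_k\|\le CL^3\big(e^{-km^2/(8L^2)}+\varepsilon L^2\big),\qquad k\ge1.$$

*Proof.* Move the contour in (2.5) to the line $\mathrm{Re}\,z=x:=\cosh g$. This is allowed because the rational factors are $O(|z|^{-2})$ and $f$ is bounded to the left of the line. All Ritz values lie in $[-1,1]$, so on this line

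$$|P_j(z)|\le|P_j(x)|,\qquad |P_k(z)|\le|P_k(x)|\frac{x+1}{|z-1|},\qquad \|R\|,\ \|\boldsymbol y_j\|\le\frac1{|z-1|}.$$

The integral of $|z-1|^{-2}$ along the line is $\pi/(x-1)$, and $(x+1)/(x-1)=\chi^2$. The real case of Theorem 3.3 gives

$$\|f(B)\boldsymbol b-\boldsymbol f_k\|\le2\chi^3e^{\tau(\cosh g-1)}\Big(\tilde q^{\,k}+\sqrt m\,\varepsilon\sum_{j<k}\tilde q^{\,j}\Big).$$

Take $g=1/L$. Then $\chi\le3L$ and $\tau(\cosh g-1)\le1$. For small $c$ we also have $\tilde q^{\,2}\le1-m^2/(2L^2)+2\varepsilon_g\le1-m^2/(4L^2)$, and the assertion follows. □

### 4.5. Non-Hermitian dissipative matrices

An exponent of order $\tau/m$ holds beyond the skew-Hermitian case, although we do not obtain a sharp constant. Consider (2.1) and (2.2) with a general matrix $A$ in place of $B$ and Hessenberg blocks $H^{(j)}$.

We assume backward stability of the kind provided by Householder orthogonalization (cf. [5]). That is, each pair $H^{(j)},\eta_j$ belongs to an exact Arnoldi decomposition of a matrix $A_j$, with orthonormal basis $[\tilde V_j,\tilde{\boldsymbol b}_j]$, such that

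$$\|A_j-A\|\le\varepsilon,\qquad\|[V_j,\boldsymbol b_j]-[\tilde V_j,\tilde{\boldsymbol b}_j]\|\le\varepsilon.\tag{4.12}$$

**THEOREM 4.9.** *Let $\|A\|\le1$ and let $A+A^H$ be negative semidefinite. If* (4.12) *holds with $\varepsilon m\le c$, then for all $\tau\ge0$ and $k\ge1$,*

$$\|e^{\tau A}\boldsymbol b-\boldsymbol f_k\|\le Cm^3e^{C\tau/m}(2^{-k}+\varepsilon).$$

*Proof.* Formula (2.5) remains valid, with $\|F_j\|\le C\varepsilon$. Let $a=1000/m$, and take as contour the boundary of $\{|z|\le5,\ \mathrm{Re}\,z\le a\}$. Its distance from the fields of values of $A$ and $A_j$ is at least $1/m$, so all resolvents involved have norm at most $m$. It suffices to show that $|P_k|\le Cm2^{-k}$ on the contour.

On $|z|=5$ we have $|\rho_j|\le((1+\varepsilon)/(4-\varepsilon))^m\le1/2$.

On the straight part, if there is one, put $X=zI-A_j$ and $\tilde{\boldsymbol v}=\tilde V_j\boldsymbol e_1$. Then $\|X\|\le7$, and the Hermitian part of $X$ is at least $a/2$. The matrix

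$$Y:=X^{-1}-\tilde V_j(zI-H^{(j)})^{-1}\tilde V_j^H$$

satisfies $\|Y\|\le4/a$, $YX\tilde V_j=O$, and $Y\tilde{\boldsymbol v}=\rho_jX^{-1}\tilde{\boldsymbol b}_j$. For every polynomial $p$ of degree at most $m$ with $p(0)=1$, it follows that

$$|\rho_j|\,\|X^{-1}\tilde{\boldsymbol b}_j\|=\|Yp(X)\tilde{\boldsymbol v}\|\le\frac4a\|Xp(X)\|\,\|X^{-1}\tilde{\boldsymbol v}\|.$$

Let $t=m/20$, let $S(x)$ be the Taylor polynomial of $e^{-tx}$ of degree $m+1$, and take $xp(x)=(1-S(x))/t$. Since $-X$ generates a contraction semigroup, the integral form of the remainder gives

$$\|S(X)-e^{-tX}\|\le\frac{(7t)^{m+2}}{(m+2)!}\le1.$$

Thus $\|Xp(X)\|\le3/t$, and $|\rho_j|\,\|X^{-1}\tilde{\boldsymbol b}_j\|\le\frac14\|X^{-1}\tilde{\boldsymbol v}\|$.

By (4.12), these two norms differ from $\|R\boldsymbol b_j\|$ and $\|R\boldsymbol b_{j-1}\|$ by factors $1+O(m\varepsilon)$. Hence $|\rho_j|\,\|R\boldsymbol b_j\|\le\frac12\|R\boldsymbol b_{j-1}\|$. Multiplying over $j$ and using $c\le\|R\boldsymbol b_j\|\le Cm$ completes the proof. □

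By Theorem 4.5(a), the order $\tau/m$ of the exponent cannot be reduced.

## 5. Comparison with numerical experiments

The larger skew-symmetric example in [7, section 5.2] has 10001 equidistant eigenvalues in $[-200i,200i]$, so $\tau=200$. Table 5.1 sets the figures reported in [7, Table 5.4] beside our formulas. The position of the largest error is $\tau$ times (4.11). The total number of matrix-vector products is the value $N>\tau$ at which $e^{\tau\Psi_m(N/\tau)}$ equals the reported final accuracy. Polynomial factors are omitted, and no new experiments were run.

TABLE 5.1. *Formulas of section 4, with the values reported in* [7] *in parentheses.*

| $m$ | Final accuracy | $e^{\tau h_m}$ (largest error) | Position of largest error | Total products |
|---|---|---|---|---|
| 40 | (7.8e−14) | 8.2e+01 (6.3e+01) | 141 (160) | 265 (280) |
| 20 | (2.1e−12) | 6.7e+03 (2.3e+02) | 142 (140) | 267 (280) |
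| 10 | (2.9e−09) | 4.6e+07 (6.8e+05) | 142 (140) | 270 (270) |
| 5 | (2.1e−01) | 2.5e+15 (2.2e+13) | 144 (145) | 271 (275) |

The formulas describe a worst case, yet they fit this example closely. In each row the reported peak lies within one cycle of the predicted position. Rounding the predicted total up to a multiple of $m$ gives the reported total. The factor $e^{\tau h_m}$ reaches the reciprocal of double precision at $\tau\approx41m$, which accounts for the failure at $m=5$.

## 6. Conclusions

For Hermitian matrices, restarting can be analyzed through the relative error of a Gauss rule, and this analysis needs only local orthogonality. Under the stated smallness conditions, rounding errors in the Lanczos process are amplified at most polynomially for Stieltjes functions and parabolic problems. For oscillatory problems, restarting costs few extra matrix-vector products, but in the worst case it costs about $1.27\,\tau/m$ bits of accuracy. In exact arithmetic the underlying exponential growth is present in every nonterminating run.

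Several limitations remain. The lower bounds are asymptotic in $\tau$, and the one for the attainable accuracy concerns the error model rather than a particular arithmetic. For even $m$ the exponent is determined only up to the factor $\cos(\pi/2m)$. We have not optimized the polynomial factors or the smallness conditions, and we have not determined the sharp constant in Theorem 4.9.
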